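# Wilks' Theorem for the Block Pseudo-Likelihood in General State-Space Models with a Free Initial Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** The block pseudo-likelihood of a state-space model treats consecutive blocks of data as independent and starts each from the invariant distribution. It has two known defects. The estimate is biased when the invariant distribution has to be approximated, and confidence regions need a sandwich correction even when it does not. We ask what happens if the distribution that starts the blocks is instead fitted to the data as a nuisance parameter. Under identifiability and regularity conditions, both defects disappear at a fixed block length. The estimate is asymptotically normal around the true value, its covariance is the inverse curvature of the criterion, and the unadjusted likelihood ratio statistic is asymptotically chi-square. On general state spaces this holds with a fixed quadratic penalty, however ill-posed the recovery of the initial distribution may be. We also study the cost in efficiency, give a finite-sample counterpart, and verify all the assumptions for the stochastic volatility model.

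## 1. INTRODUCTION

We study inference on a static parameter $\theta\in\Theta\subset\mathbb R^d$. An unobserved Markov chain $\{X_n\}$ on $\mathsf X$ drives observations $\{Y_n\}$, which are independent given the chain:
$$X_{n+1}\mid X_n=x\sim f_\theta(\cdot|x),\qquad Y_n\mid X_n=x\sim g_\theta(\cdot|x).$$
Both spaces are standard Borel, and densities refer to $\sigma$-finite measures. The data are generated under $\theta^*$. We write $\pi_\theta$ for the invariant density and $\pi=\pi_{\theta^*}$.

**Example 1.** *Stochastic volatility* [Shephard and Pitt, 1997]. With independent standard normal noises and $\theta=(\phi,\sigma^2,\beta^2)\in(-1,1)\times(0,\infty)^2$,
$$X_{n+1}=\phi X_n+\sigma V_{n+1},\qquad Y_n=\beta e^{X_n/2}W_n .$$

The full likelihood is costly to maximise. Rydén [1994] and, for general state spaces, Andrieu and Doucet [2003] replace it by a product of stationary likelihoods of blocks of length $L$. The construction remains in use, for instance in simulation-based inference [Yan et al., 2026].

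Andrieu, Doucet and Tadić [2012] address two of its difficulties. First, $\pi_\theta$ is often intractable. They bound by $O(1/L)$ the bias caused by substituting an approximation $\mu_\theta$, and discuss how to construct a good one; see also Tadić and Doucet [2017]. Second, the block scores are correlated, so confidence intervals involve an infinite sum of autocovariances. For the same reason the likelihood ratio statistic is not chi-square [Kent, 1982]. The usual remedies rescale it using an estimate of the variance of the score [Chandler and Bate, 2007, Pace et al., 2011].

We ask what happens if one *maximises* the pseudo-likelihood over the initial distribution. One may hope that this removes the bias. We show that it also removes the need for any correction for dependence. The past affects a block only through the law of its first state, so a score that is insensitive to this law is a martingale difference. For an observed chain, this amounts to conditioning on the first state, as in partial likelihood [Cox, 1975]. For a hidden chain that conditioning is unavailable, and profiling takes its place.

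With a free initial law, a block follows a semiparametric mixture model [Kiefer and Wolfowitz, 1956]. It is known that efficient scores in such models are centred given the latent variable [Lindsay, 1983, Bonhomme, 2012]. The difficulty is to show that maximising the likelihood produces this score. The theorems of van der Vaart [1996] and Murphy and van der Vaart [2000] require an exactly or approximately least favourable submodel, and those of Shen [1997] require regularity of the corresponding direction. Here that direction would solve an ill-posed integral equation and need not exist. Our proof does not use it, and it covers independent observations from a mixture as a special case. We undersmooth, an idea familiar from series estimation [Newey, 1997], and control the nonlinear terms in a triangular basis adapted to the sample size.

Section 2 defines the criterion and states the results. Section 3 contains the proofs, and Section 4 treats Example 1.

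## 2. PROFILE PSEUDO-ML METHODS

### 2.1 Pseudo-likelihood and profile pseudo-likelihood functions

Fix $L$ and let $\mathsf Y_k=Y_{kL+1:(k+1)L}$ for $0\le k<m$. Let $p_\theta(\mathsf y|x)$ be the density of a block given its first state, and $p^*$ the true stationary block density.

Choose positive working densities $\mu_\theta$ on $\mathsf X$, which need not be close to $\pi_\theta$, and put
$$w_\theta(x,\mathsf y)=\mu_\theta(x)p_\theta(\mathsf y|x),\qquad q_\theta(\mathsf y)=\int w_\theta(x,\mathsf y)\,dx .$$
The usual criterion is $\sum_k\log q_\theta(\mathsf Y_k)$. When $\mu_\theta=\pi_\theta$, its maximiser has asymptotic covariance $\Sigma_L=LH_L^{-1}G_LH_L^{-1}$ per observation. Here $H_L$ and $G_L$ are the covariance and the long-run covariance of the stationary block score $s_L$.

To free the initial law, fix functions $\psi_1,\psi_2,\dots$ on $\mathsf X$ and a small $c>0$. For $\alpha\in\ell^2$ set
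$$a_{\theta,\alpha}=1+\sum_j\alpha_j\{\psi_j-\mu_\theta(\psi_j)\},\qquad p_{\theta,\alpha}(\mathsf y)=\int a_{\theta,\alpha}(x)\,w_\theta(x,\mathsf y)\,dx .$$
Call $(\theta,\alpha)$ *feasible* if $c\le a_{\theta,\alpha}\le 1/c$. In that case $p_{\theta,\alpha}$ is the density of a block started from $a_{\theta,\alpha}\mu_\theta$. Define
$$M_m(\theta,\alpha)=\sum_{k=0}^{m-1}\log p_{\theta,\alpha}(\mathsf Y_k)-\frac\lambda2|\alpha|^2,\qquad \tilde l_m(\theta)=\max_{\alpha:\,(\theta,\alpha)\text{ feasible}}M_m(\theta,\alpha).$$
The constant $\lambda>0$ is arbitrary and does not depend on $m$. If there are finitely many $\psi_j$, we also allow $\lambda=0$.

The maximisation over $\alpha$ is a concave problem. It involves the data only through the smoothed expectations of the $\psi_j$ at the first state of each block.

### 2.2 Theoretical properties of the profile estimator

**Assumptions and results** Expectations are taken under $\theta^*$, and $L_0^2$ denotes the centred square-integrable functions.

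**(A1)** $\Theta$ is compact and $\theta^*$ is an interior point. The chain is stationary, and some power of its transition operator $K$ has norm less than one on $L^2_0(\pi)$.

**(A2)** Regularity in $\theta$:

1. For almost every $\mathsf y$, the map $\theta\mapsto w_\theta(\cdot,\mathsf y)$ is continuous into $L^1$. Also $\mathbb E\sup_\theta\log^+(q_\theta/p^*)(\mathsf Y_0)<\infty$.
2. On a closed ball around $\theta^*$, $w_\theta$ is twice continuously differentiable and $|\nabla w_\theta|+|\nabla^2w_\theta|\le Fw_{\theta^*}$, where $\mathbb EF(X_1,\mathsf Y_0)^2<\infty$.

**(A3)** Richness of the family:

1. We have $\sup|\psi_j|\le Cj^{-3}$. The $\psi_j$ and the constants span a dense subspace of $L^2(\pi)$. For $\alpha\in\ell^2$, $\sum\alpha_j\psi_j$ is almost everywhere constant only if $\alpha=0$.
2. For some $\alpha^*\in\ell^2$, $\pi=a_{\theta^*,\alpha^*}\mu_{\theta^*}$ and $c<\inf a_{\theta^*,\alpha^*}\le\sup a_{\theta^*,\alpha^*}<1/c$.

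Let $\mathcal T$ be the closure in $L^2(p^*)$ of $\{\mathbb E[\varphi(X_1)|\mathsf Y_0]:\varphi\in L_0^2(\pi)\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. Put
$$s=\nabla_\theta\log p_{\theta,\alpha^*}\big|_{\theta^*},\qquad \tilde s=s-\Pi s,\qquad J_L=\mathbb E[\tilde s\tilde s^{\mathsf T}].$$
The derivative of the initial law contributes an element of $\mathcal T$ to $s$. Hence $\tilde s$ and $J_L$ depend only on the model and on $L$.

**(A4)** Identifiability with a free initial law:

1. If $c\le a\le1/c$ and $\int a(x)w_\theta(x,\cdot)\,dx=p^*$, then $\theta=\theta^*$ and $a\mu_\theta=\pi$.
2. $J_L$ is invertible.

**Theorem 1.** Assume (A1)–(A4). Then $\{\tilde s(\mathsf Y_k)\}$ is a martingale difference sequence, and for every random sequence $h=O_P(1)$,
$$\tilde l_m(\theta^*+h/\sqrt m)-\tilde l_m(\theta^*)=\frac{h^{\mathsf T}}{\sqrt m}\sum_k\tilde s(\mathsf Y_k)-\frac12h^{\mathsf T}J_Lh+o_P(1).\tag{1}$$
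If $\hat\theta_m$ maximises $\tilde l_m$ over $\Theta$ up to $o_P(1)$, then, with $\tilde\Sigma_L=LJ_L^{-1}$,
$$\sqrt{mL}\,(\hat\theta_m-\theta^*)\to_{\mathcal D}\mathcal N(0,\tilde\Sigma_L),\qquad 2\{\tilde l_m(\hat\theta_m)-\tilde l_m(\theta^*)\}\to_{\mathcal D}\chi^2_d .$$

Level sets of $\tilde l_m$ are therefore asymptotically exact confidence regions. By (1), $2\{\tilde l_m(\hat\theta_m)-\tilde l_m(\hat\theta_m+h/\sqrt m)\}$ estimates $h^{\mathsf T}J_Lh$ consistently. Neither $\pi_\theta$ nor any autocovariance has to be computed.

The next result concerns the cost in efficiency. Matrix inequalities are in the positive semidefinite order.

**Theorem 2.** Assume (A1), and (A2) with $\mu_\theta=\pi_\theta$ for every block length.

1. We have $J_{L+L'}\ge J_L+J_{L'}$. In particular, if $J_L$ is invertible, then $\tilde\Sigma_{nL}\le\tilde\Sigma_L$ for all $n\ge1$.
2. Suppose that $\mathsf X$ is finite, $f_{\theta^*}>0$, $f_\theta$ and $g_\theta$ have square-integrable scores at $\theta^*$, and (A4)(1) holds for some block length. Then $0\le H_L-J_L\le CI$, with $C$ independent of $L$.

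The phenomenon also has an exact form, which needs neither stationarity nor mixing. It concerns the unrestricted profile
$$\mathcal L_m(\theta)=\sup_\mu\prod_{k<m}\int p_\theta(\mathsf Y_k|x)\,\mu(dx),$$
where $\mu$ ranges over all probability measures. The bound is the one that universal inference [Wasserman et al., 2020] gives for independent blocks.

**Theorem 3.** Let $q_1,q_2,\dots$ be block densities, each at finite Kullback–Leibler divergence from some $\int p_{\theta^*}(\cdot|x)\mu(dx)$. Let the weights $\omega_i\ge0$ sum to one. Whatever the law of $X_1$, with probability at least $1-\epsilon$,
$$\mathcal L_m(\theta^*)\ge\epsilon\sum_i\omega_i\prod_{k<m}q_i(\mathsf Y_k)\quad\text{for all }m\ge1 .$$

**Illustrations** *Finite state spaces.* Take $\mu_\theta$ uniform, $\lambda=0$, and for the $\psi_j$ the indicators of all states but one. Apart from the feasibility bounds, $M_m$ is the objective of the Baum–Welch algorithm run on the blocks as separate sequences, with the initial law re-estimated. Theorem 1 says that standard errors for $\theta$ computed as if these sequences were independent are asymptotically correct.

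*Comparison with the stationary start.* Consider an exactly observed two-state chain with scalar $\theta$ and second eigenvalue $\kappa$. Let $I_0$ be the Fisher information of $\pi_\theta$, and $I_1=\Sigma^{-1}$ that of one transition. Here $\mathcal T$ consists of the centred functions of $X_1$, so $J_L=(L-1)I_1$ and
$$\tilde\Sigma_L/\Sigma=L/(L-1).$$
The conditional expectation of $s_L$ given either end state of the block is the score of $\pi_\theta$ at that state. This score is an eigenfunction of $K$, so
$$H_L=I_0+(L-1)I_1,\qquad G_L=H_L+2I_0\,\kappa/(1-\kappa^L).$$
Let the switching probabilities be $\epsilon e^{u\theta}$ and $\epsilon e^{v\theta}$, with $u\ne v$. Then $I_0=\pi_1\pi_2(u-v)^2$, and $I_1\sim(1-\kappa)\pi_1\pi_2(u^2+v^2)$ as $\epsilon\to0$. Therefore
$$\Sigma_L/\Sigma\to\frac{2(u^2+v^2)}{(u-v)^2},\qquad G_L/H_L\to\infty .$$
The first limit takes every value in $[1,\infty)$. Thus neither estimator dominates, and using the exact $\pi_\theta$ can be arbitrarily less efficient than profiling. The second limit shows that uncorrected intervals based on the stationary start can have arbitrarily small coverage.

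*A nonlinear model with intractable $\pi_\theta$.* Let $\mathsf X$ be the circle. Let $f_\theta(x'|x)$ be positive and $C^\infty$ in all its arguments, with $\theta\mapsto f_\theta$ injective and nonsingular Fisher information. Let $Y_n=X_n+W_n$, where the noise has a known density whose Fourier coefficients are bounded below in modulus by an inverse polynomial. Take $\mu_\theta$ uniform, and let $j^3\psi_j$ run through the nonconstant trigonometric basis. Since $\pi$ is smooth and positive, (A1)–(A3) hold for small $c$.

For $L\ge2$, deconvolution recovers the law of $(X_1,X_2)$, which gives (A4)(1). For each smooth $u$ there is a smooth $u^\sharp$ with $\mathbb E[u^\sharp(Y_1)|X_1]=u(X_1)$. For smooth $u,v$, the function $\zeta=u^\sharp(Y_1)v^\sharp(Y_2)-(uKv)^\sharp(Y_1)$ satisfies $\mathbb E[\zeta|X_1]=0$. Hence
$$\mathbb E[\zeta\tilde s]=\mathbb E[\zeta s]=\mathbb E[u(X_1)v(X_2)\nabla\log f_{\theta^*}(X_2|X_1)].$$
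So $h^{\mathsf T}\tilde s=0$ forces $h^{\mathsf T}\nabla\log f_{\theta^*}=0$, and (A4)(2) holds. Theorem 1 thus applies already with $L=2$.

## 3. PROOFS

### 3.1 Expansion of the profile pseudo-likelihood

This subsection proves Theorem 1. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p^*)$, and a dot for the inner product of $\ell^2$. Let $\mathbb P_m$ be the average over the blocks and $\mathbb G_m=\sqrt m(\mathbb P_m-\mathbb E)$. Probabilities are outer probabilities where necessary.

By (A1) the blocks are ergodic. The covariance of $\zeta(\mathsf Y_0)$ and $\zeta(\mathsf Y_k)$ is at most $\|K^{(k-1)L+1}\|_{L^2_0(\pi)}\|\zeta\|^2$ in modulus, so
$$\mathbb E(\mathbb G_m\zeta)^2\le C\|\zeta\|^2\qquad\text{for all }\zeta\in L^2(p^*).\tag{2}$$

Since $\tilde s$ is centred and orthogonal to $\mathcal T$, we have $\mathbb E[\tilde s(\mathsf Y_0)|X_1]=0$. Given $X_{kL+1}$, the block $\mathsf Y_k$ is independent of the earlier blocks. This proves the martingale property. The central limit theorem for stationary ergodic martingale differences then gives
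$$\mathbb G_m\tilde s\to_{\mathcal D}\mathcal N(0,J_L).\tag{3}$$

We next record what (A2) provides. For a feasible pair, $b=a_{\theta^*,\alpha}-1$ satisfies $|b|\le1/c$, and
$$p_{\theta,\alpha}(\mathsf y)=\int\{1+b(x)-\mu_\theta(b)\}\,w_\theta(x,\mathsf y)\,dx .$$
Give $\{b:|b|\le1/c\}$ its compact metrisable weak-\* topology. On the ball of (A2)(2), the functions $\nabla p_{\theta,\alpha}/p^*$ and $\nabla^2p_{\theta,\alpha}/p^*$ are centred and jointly continuous in $(\theta,b)$. They are dominated by some $\bar F\in L^2(p^*)$, a multiple of $1+\mathbb E[F|\mathsf Y_0]$. The ergodic theorem therefore holds for them uniformly in $(\theta,b)$.

The dependence on $\alpha$ is affine:
$$\frac{p_{\theta^*,\alpha^*+\delta}}{p^*}=1+A\delta,\qquad A\delta=\sum_j\delta_jT_j,\qquad \frac{\nabla p_{\theta^*,\alpha^*+\delta}}{p^*}=s+\sum_j\delta_j\dot T_j .$$
Here $T_j$ and $\dot T_j$ are centred, $\sup|T_j|\le Cj^{-3}$ and $\|\dot T_j\|\le Cj^{-3}$.

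Moreover $T_j=\mathbb E[\varphi_j(X_1)|\mathsf Y_0]$, where the functions $\varphi_j=\{\psi_j-\mu_{\theta^*}(\psi_j)\}/a_{\theta^*,\alpha^*}$ span a dense subspace of $L_0^2(\pi)$. So the range of $A$ is dense in $\mathcal T$. The operator $A$ is also injective. Indeed $(\theta^*,\alpha^*+t\delta)$ is feasible for small $t$, so $A\delta=0$ implies $\delta=0$ by (A4)(1) and (A3)(1).

Call a random sequence $(\theta,\alpha)$ *consistent* if it is feasible with probability tending to one and $(\theta,b)\to(\theta^*,a_{\theta^*,\alpha^*}-1)$ in probability.

**Lemma 1.** A feasible sequence with $M_m(\theta,\alpha)\ge M_m(\theta^*,\alpha^*)-o_P(m)$ is consistent.

*Proof.* The hypothesis gives $\mathbb P_m\log(p_{\theta,\alpha}/p^*)\ge-o_P(1)$. By (A2)(1) and Scheffé's argument, $\mu_\theta$ is continuous in $L^1$. So the set of $(\theta,a)$ with $c\le a\le1/c$ and $\mu_\theta(a)=1$ is compact, with the weak-\* topology on $a$. On this set the block density is continuous, and its log ratio to $p^*$ has an integrable upper envelope. By (A4)(1), the expected log ratio has a unique maximum. Wald's argument [van der Vaart, 1998, Theorem 5.14] applies, with the ergodic theorem as the law of large numbers. ∎

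Equip $\ell^2$ with the inner product
$$\langle\delta,\delta'\rangle_m=\lambda\,\delta\cdot\delta'+m\langle A\delta,A\delta'\rangle .$$
We have $|\delta|\le C\|\delta\|_m$, also in the finite-dimensional case with $\lambda=0$. For fixed $\tau\in\ell^2$, put $\epsilon_m(\tau)=\sup\{|\tau\cdot\delta|:\|\delta\|_m\le1\}$. This is at most $C|\tau|$. It is $O(m^{-1/2})$ when $\tau$ lies in the range of $A^*$, which is dense because $A$ is injective. Hence
$$\epsilon_m(\tau)\to0\qquad\text{for every }\tau\in\ell^2.\tag{4}$$

Write $\epsilon_{m,j}$ for the value at the $j$th coordinate vector, and let $N(\delta)=\sum_jj^{-3/2}|\delta_j|$. By (4) and dominated convergence,
$$N(\delta)\le o(1)\,\|\delta\|_m\quad\text{uniformly in }\delta.\tag{5}$$
Both $\sup|A\delta|$ and $\sup|a_{\theta,\alpha+\delta}-a_{\theta,\alpha}|$ are at most $CN(\delta)$.

No rate is available in (4). The following basis makes one unnecessary.

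**Lemma 2.** There is a deterministic $\langle\cdot,\cdot\rangle_m$-orthonormal basis $(e_i)$ such that $u_i=Ae_i$ and $\eta_i=\sup|u_i|$ satisfy
$$m\|u_i\|^2\le1,\qquad \sum_i\eta_i^{1/2}\to0\quad(m\to\infty).$$
Moreover, uniformly in $h$ and $\delta$,
$$\mathbb P_m(h^{\mathsf T}s+\sqrt mA\delta)^2=\|h^{\mathsf T}s+\sqrt mA\delta\|^2+o_P(1)(|h|+\|\delta\|_m)^2.\tag{6}$$

*Proof.* Let $\mathcal V_i=\{\delta:\delta_j=0\text{ for }j<i\}$. Take for $e_i$ a unit vector of $\mathcal V_i$ orthogonal to $\mathcal V_{i+1}$, both in the sense of $\langle\cdot,\cdot\rangle_m$. Since $\bigcap_i\mathcal V_i=\{0\}$, these vectors form a basis, and $m\|u_i\|^2\le\|e_i\|_m^2=1$.

By Cauchy–Schwarz, $\eta_i\le C|e_i|(\sum_{j\ge i}j^{-6})^{1/2}\le Ci^{-5/2}$. By (5), $\eta_i\to0$ for each $i$. Dominated convergence gives $\sum\eta_i^{1/2}\to0$.

Put $E_{il}=\sqrt m\,\mathbb G_m(u_iu_l)$. By (2),
$$\mathbb EE_{il}^2\le C\min(\eta_i,\eta_l)^2\le C\eta_i\eta_l,\qquad \mathbb E\{\mathbb G_m(\zeta u_i)\}^2\le C\eta_i^2\|\zeta\|^2.\tag{7}$$
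The coordinates of $\delta$ in this basis are bounded by $\|\delta\|_m$. So the error in (6) is at most
$$|h|^2\,|(\mathbb P_m-\mathbb E)ss^{\mathsf T}|+2|h|\,\|\delta\|_m\sum_i|\mathbb G_m(su_i)|+\|\delta\|_m^2\sum_{i,l}|E_{il}| .$$
The ergodic theorem and (7) complete the proof. ∎

We expand $M_m$ around the random point $\alpha_0=\alpha^*+\delta_0$, where $\delta_0$ solves the linearised likelihood equation
$$\langle\delta_0,\delta\rangle_m=\sqrt m\,\mathbb G_mA\delta-\lambda\,\alpha^*\cdot\delta\qquad\text{for all }\delta.\tag{8}$$
Put $\xi=A\delta_0$, $M^0=M_m(\theta^*,\alpha_0)$ and $\mathbb W\zeta=\sqrt m\,\mathbb P_m\{\zeta/(1+\xi)\}$.

**Lemma 3.**

1. $N(\delta_0)=o_P(1)$ and $M^0=M_m(\theta^*,\alpha^*)+o_P(m)$.
2. Uniformly in $\delta$, $\sqrt m\,\mathbb WA\delta-\lambda\,\alpha_0\cdot\delta=o_P(1)\|\delta\|_m$.
3. There are events $\Omega_m$ with probability tending to one such that $\mathbb E[1_{\Omega_m}|\mathbb W\zeta|]\le C\|\zeta\|$ for all $\zeta\in L_0^2(p^*)$. For each such $\zeta$, $\mathbb W\zeta=\mathbb G_m(\zeta-\Pi\zeta)+o_P(1)$.

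*Proof.* For deterministic $\delta$, (2) and (8) give $\mathbb E\langle\delta_0,\delta\rangle_m^2\le C\|\delta\|_m^2$. Thus $z_i=\langle\delta_0,e_i\rangle_m$ satisfies $\mathbb Ez_i^2\le C$. Taking for $\delta$ the Riesz representer of the $j$th coordinate gives $\mathbb E|\delta_{0,j}|\le C\epsilon_{m,j}$. Hence $\mathbb EN(\delta_0)\to0$ and $\sup|\xi|=o_P(1)$. Also
$$\mathbb E\|\delta_0\|_m^2=\sum_i\mathbb Ez_i^2\le Cm\sum_i\eta_i^2+C=o(m).$$
This proves part 1.

Since $\xi=\sum z_iu_i$ and $m\,\mathbb Eu_i^4\le\eta_i^2$, Minkowski's inequality yields
$$\mathbb E(m\mathbb P_m\xi^4)^{1/4}\le\sum_i\mathbb E\big[|z_i|(m\mathbb P_mu_i^4)^{1/4}\big]\le C\sum_i\eta_i^{1/2}\to0 .$$
Let $\Omega_m=\{\sup|\xi|\le\frac12,\ m\mathbb P_m\xi^4\le\kappa_m\}$, where $\kappa_m\to0$ so slowly that $\mathbb P(\Omega_m)\to1$. We work on $\Omega_m$ and use the identity $(1+\xi)^{-1}=1-\xi+\xi^2/(1+\xi)$.

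By (8), the expression in part 2 equals
$$-\sqrt m\,\mathbb G_m(\xi A\delta)+m\mathbb P_m\frac{\xi^2A\delta}{1+\xi}.$$
The first term is bounded by $\|\delta\|_m\sum_{i,l}|z_i||E_{il}|$. By (7), this double sum has expectation at most $C(\sum\eta_i^{1/2})^2\to0$. The second term is bounded by $2\{\kappa_m\,m\mathbb P_m(A\delta)^2\}^{1/2}$, which is $o_P(1)\|\delta\|_m$ by (6). This proves part 2.

For part 3, define $\delta_\zeta$ by $\langle\delta_\zeta,\delta\rangle_m=\sqrt m\langle\zeta,A\delta\rangle$ for all $\delta$, so that $\|\delta_\zeta\|_m\le\|\zeta\|$. Put
$$\Pi_m\zeta=\sqrt mA\delta_\zeta=mA(\lambda+mA^*A)^{-1}A^*\zeta .$$
By the spectral theorem, the $\Pi_m$ are contractions converging strongly to $\Pi$. By (8),
$$\sqrt m\langle\zeta,\xi\rangle=\langle\delta_\zeta,\delta_0\rangle_m=\mathbb G_m\Pi_m\zeta-\lambda\alpha^*\cdot\delta_\zeta .$$
Consequently
$$\mathbb W\zeta=\mathbb G_m(\zeta-\Pi_m\zeta)+\lambda\alpha^*\cdot\delta_\zeta-\sum_iz_i\mathbb G_m(\zeta u_i)+\sqrt m\,\mathbb P_m\frac{\zeta\xi^2}{1+\xi}.\tag{9}$$
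On $\Omega_m$, the last three terms have $L^1$ norms at most $\lambda\epsilon_m(\alpha^*)\|\zeta\|$, $C\|\zeta\|\sum\eta_i$ and $2\kappa_m^{1/2}\|\zeta\|$. Each is $o(1)\|\zeta\|$. Part 3 now follows from (2). ∎

Write $\theta=\theta^*+h/\sqrt m$ and $\alpha=\alpha_0+\delta$, and put
$$R=|h|+\|\delta\|_m,\qquad Q(h,\delta)=\|h^{\mathsf T}s+\sqrt mA\delta\|^2+\lambda|\delta|^2 .$$
Since $A\delta\in\mathcal T$, we have $Q\ge h^{\mathsf T}J_Lh$. Also $\|\delta\|_m\le Q^{1/2}+C|h|$. By (A4)(2), therefore, $Q\ge c_1R^2$ for some $c_1>0$.

**Lemma 4.** Let $(\theta,\alpha)$ be consistent. If $M_m(\theta,\alpha)\ge M^0-O_P(1)$, then $R=O_P(1)$. If $R=O_P(1)$, then
$$M_m(\theta,\alpha)-M^0=h^{\mathsf T}\mathbb G_m\tilde s-\tfrac12Q(h,\delta)+o_P(1).\tag{10}$$

*Proof.* Let $\theta_t=\theta^*+t(\theta-\theta^*)$ and
$$D=\int_0^1\frac{\nabla p_{\theta_t,\alpha}}{p^*}\,dt,\qquad r=\frac{p_{\theta,\alpha}}{p_{\theta^*,\alpha_0}}-1=\frac{A\delta+h^{\mathsf T}D/\sqrt m}{1+\xi}.$$
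With $\gamma(r)=r-\log(1+r)\ge0$, we have exactly
$$M_m(\theta,\alpha)-M^0=h^{\mathsf T}\mathbb WD+\{\sqrt m\,\mathbb WA\delta-\lambda\alpha_0\cdot\delta\}-m\mathbb P_m\gamma(r)-\tfrac\lambda2|\delta|^2 .$$
The term in braces is $o_P(1)R$ by Lemma 3. For the first term, write
$$D=s+\sum_j(\delta_0+\delta)_j\dot T_j+\frac1{\sqrt m}\int_0^1(1-t)\frac{\nabla^2p_{\theta_t,\alpha}}{p^*}\,h\,dt ,$$
and apply $\mathbb W$ to each part.

- By Lemma 3, $\mathbb Ws=\mathbb G_m\tilde s+o_P(1)$.
- The sum contributes at most $N(\delta_0+\delta)\sum_jj^{3/2}|\mathbb W\dot T_j|$. The first factor is $o_P(1)(1+R)$, by (5) and Lemma 3. The second has expectation on $\Omega_m$ at most $C\sum j^{-3/2}$.
- The integral contributes $o_P(1)|h|$, by the uniform ergodic theorem and $\sup|\xi|=o_P(1)$.

Thus
$$M_m(\theta,\alpha)-M^0=h^{\mathsf T}\mathbb G_m\tilde s-m\mathbb P_m\gamma(r)-\tfrac\lambda2|\delta|^2+o_P(1)(1+R^2).\tag{11}$$

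Consistency, joint continuity and domination by $\bar F$ give $\mathbb P_m|D-s|^2=o_P(1)$. So, by (6),
$$m\mathbb P_mr^2+\lambda|\delta|^2=Q(h,\delta)+o_P(1)R^2.\tag{12}$$

By feasibility, $\sup|A\delta|$ is bounded by a constant. On blocks where $|\theta-\theta^*|\bar F\le1$, $r$ is therefore bounded above, and $\gamma(r)\ge c_2r^2$ for a constant $c_2\in(0,\frac12]$. The remaining blocks contribute to $m\mathbb P_mr^2$ at most
$$C|h|^2\,\mathbb P_m\big[\bar F^2\,1\{|\theta-\theta^*|\bar F>1\}\big]=o_P(1)|h|^2 .$$
The right side of (11) is thus at most $O_P(1)(1+R)-\{c_1c_2-o_P(1)\}R^2$. This proves the first claim.

If $R=O_P(1)$, then (5) and $\max_k\bar F(\mathsf Y_k)=o_P(\sqrt m)$ give $\max_k|r(\mathsf Y_k)|=o_P(1)$. Hence $\gamma(r)=\frac12r^2\{1+o_P(1)\}$ uniformly over the blocks, and (10) follows from (11) and (12). ∎

*End of the proof of Theorem 1.* Let $h=O_P(1)$ and $\zeta=h^{\mathsf T}s$. The choice $\delta=-\delta_\zeta$ has $R=O_P(1)$. By (5) and Lemma 3 it makes $a_{\theta,\alpha}$ converge uniformly to $a_{\theta^*,\alpha^*}$, so it is consistent by (A3)(2). For this choice,
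$$Q(h,\delta)=\langle\zeta,\zeta-\Pi_m\zeta\rangle=h^{\mathsf T}J_Lh+o_P(1).$$
By (10),
$$\tilde l_m(\theta)-M^0\ge h^{\mathsf T}\mathbb G_m\tilde s-\tfrac12h^{\mathsf T}J_Lh+o_P(1).$$
In particular $\tilde l_m(\theta)\ge M^0-O_P(1)$, so Lemmas 1 and 4 apply to the maximising $\alpha$. Since $Q\ge h^{\mathsf T}J_Lh$, (10) gives the reverse inequality. Subtracting the case $h=0$ proves (1).

Finally, $\tilde l_m(\hat\theta_m)\ge M^0-o_P(1)$. Lemmas 1 and 4 show that $\hat h=\sqrt m(\hat\theta_m-\theta^*)=O_P(1)$. Comparing (1) at $\hat h$ and at $J_L^{-1}\mathbb G_m\tilde s$ gives $\hat h=J_L^{-1}\mathbb G_m\tilde s+o_P(1)$. Both limits now follow from (1) and (3). ∎

### 3.2 Efficiency and the finite-sample bound

*Proof of Theorem 2.* The orthogonal complement of $\mathcal T$ in $L_0^2(p^*)$ consists of the $\zeta$ with $\mathbb E[\zeta|X_1]=0$. Therefore
$$h^{\mathsf T}J_Lh=\max\{2\,\mathbb E[\zeta\,h^{\mathsf T}s_L]-\mathbb E\zeta^2:\ \zeta=\zeta(Y_{1:L}),\ \mathbb E[\zeta|X_1]=0\}.\tag{13}$$
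Let $\zeta$ and $\zeta'$ attain the maxima for $L$ and $L'$, and insert $\zeta(Y_{1:L})+\zeta'(Y_{L+1:L+L'})$ in the formula for $L+L'$. This function is admissible and its two terms are orthogonal. Its covariance with $s_{L+L'}$ is the gradient of its stationary expectation, which equals $\mathbb E[\zeta s_L]+\mathbb E[\zeta's_{L'}]$. This proves part 1.

For part 2, take $\varphi\in L^2_0(\pi)$ of norm one and put $\varphi_t=\mathbb E[\varphi(X_1)|Y_{1:t}]$, with $\varphi_0=0$. Suppose (A4)(1) holds for length $L_0$. Then $\varphi\mapsto\varphi_{L_0}$ is injective on a finite-dimensional space, so $\|\varphi_L\|\ge\|\varphi_{L_0}\|\ge c_3>0$ for $L\ge L_0$.

Each backward smoothing kernel dominates $\varrho=\min f_{\theta^*}/\max f_{\theta^*}$ times the filter. Hence $x\mapsto\mathbb E[\varphi(X_1)|Y_{1:t-1},X_t=x]$ has oscillation at most $C(1-\varrho)^{t-1}$. Both $\varphi_t$ and $\varphi_{t-1}$ are averages of this function, so $|\varphi_t-\varphi_{t-1}|$ obeys the same bound.

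The scores $s_t$ form a martingale, and $\|s_t\|\le Ct$ by Fisher's identity. Thus
$$|\mathbb E[s_L\varphi_L]|=\Big|\sum_{t\le L}\mathbb E[s_t(\varphi_t-\varphi_{t-1})]\Big|\le C\sum_t t(1-\varrho)^{t-1}<\infty .$$
It follows that $\|\Pi s_L\|$ is bounded in $L$. Since $H_L-J_L$ is the covariance of $\Pi s_L$, part 2 follows. ∎

*Proof of Theorem 3.* We use the reverse information projection of Li [1999], which Grünwald et al. [2024] apply to sequential testing. Li's theorem concerns a convex set $\mathcal C$ of densities and a density $q$ with $\inf_{p\in\mathcal C}\mathrm{KL}(q\|p)<\infty$. It provides a function $p^\circ$ and densities $p_n\in\mathcal C$ such that $\log(p_n/p^\circ)\to0$ in $L^1(q)$, and $\int_{q>0}p\,q/p^\circ\le1$ for every $p\in\mathcal C$.

Apply this to each $q_i$, with $\mathcal C$ the set of all mixtures $\int p_{\theta^*}(\cdot|x)\mu(dx)$. The conditional density of $\mathsf Y_k$ given the earlier blocks lies in $\mathcal C$, with $\mu$ the predictive law of its first state. Hence
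$$S_m=\sum_i\omega_i\prod_{k<m}(q_i/p_i^\circ)(\mathsf Y_k)$$
is a nonnegative supermartingale with $S_0=1$. The ratios are taken as zero where $q_i=0$.

A subsequence of the $p_n$ converges to $p_i^\circ$ almost everywhere on $\{q_i>0\}$. So, almost surely, $\prod_kp_i^\circ(\mathsf Y_k)\le\mathcal L_m(\theta^*)$ whenever $\prod_kq_i(\mathsf Y_k)>0$. Failure of the stated inequality therefore implies $\sup_mS_m>1/\epsilon$. By Ville's inequality this has probability at most $\epsilon$. ∎

### 3.3 Discussion

The penalty pulls the initial law towards the working density. The resulting bias of the profile score is the term $\lambda\alpha^*\cdot\delta_\zeta$ in (9). For fixed $\lambda$ it vanishes by (4), which uses only the injectivity of $A$. This is why no rate of ill-posedness appears in Theorem 1.

Assumption (A4) is a real restriction. For example, if the observation alphabet is finite and the functions $p_{\theta^*}(\mathsf y|\cdot)$ are linearly independent, then $\mathcal T=L_0^2(p^*)$ and $J_L=0$. On an unbounded state space, (A3)(2) requires the working density to have tails comparable with those of $\pi$.

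Theorem 1 concerns the maximiser of the criterion. We do not analyse on-line or Monte Carlo approximations to it, nor the asymptotics of the unpenalised profile on an infinite state space.

## 4. APPLICATION TO STOCHASTIC VOLATILITY

In Example 1, let $\Theta$ be compact with $\theta^*$ in its interior. Take $\mu_\theta=\pi_\theta$ and $\psi_j(x)=j^{-3}\cos(j\operatorname{arccot}x)$.

**Theorem 4.** For every $L\ge2$, $\lambda>0$ and $c\in(0,1)$, assumptions (A1)–(A4) hold, and so do the conclusions of Theorem 1. Moreover $\tilde\Sigma_L$ converges as $L\to\infty$, and
$$\lim_{L\to\infty}\tilde\Sigma_L\le\Sigma_{L'}\qquad\text{for every }L'\ge2 .$$

Thus, in the limit of long blocks, profiling is at least as efficient as the stationary pseudo-likelihood with any block length.

*Proof.* **(A1) and (A3).** The operator $K$ has norm $|\phi^*|<1$ on $L_0^2(\pi)$. Completeness and orthogonality of the cosine system give (A3), with $\alpha^*=0$.

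**(A2).** The complete-data density of a block is continuous in $\theta$ and at most $C\exp(-|x_{1:L}|^2/C)$, uniformly in $\theta$ and $\mathsf y$. Jensen's inequality gives $-\log p^*(\mathsf y)\le C(1+|\mathsf y|^2)$. These facts imply (A2)(1).

The vector $(X_t,Y_te^{-X_t/2})_{t\le L}$ is centred Gaussian, with a nonsingular covariance that is smooth in $\theta$. On a small enough ball, the first two derivatives of its density, divided by the true density, have a square-integrable envelope. Taking the conditional expectation of this envelope given $(X_1,\mathsf Y_0)$ gives (A2)(2).

**(A4).** Put $U_t=\log\beta^2+X_t$ and $Z_t=\log Y_t^2=U_t+\log W_t^2$. The characteristic function of $\log W_t^2$ is $2^{iu}\Gamma(\frac12+iu)/\Gamma(\frac12)$, which never vanishes. So the law of a block determines that of $(U_1,U_2)$. Given $U_1$, the variable $U_2$ is $\mathcal N(\phi U_1+(1-\phi)\log\beta^2,\sigma^2)$. This identifies $\theta$, and then the initial law, proving (A4)(1).

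Let $\bar Z_t=Z_t-\mathbb EZ_t$ and $B=\bar Z_2-\phi^*\bar Z_1$. Under $\theta^*$, each of $B$, $B^2$ and $\bar Z_1B$ has constant conditional expectation given $X_1$. Their covariances with $\tilde s$ therefore equal their covariances with $s$, which are the gradients of their expectations. In the coordinates $(\log\beta^2,\sigma^2,\phi)$ these gradients form the invertible matrix
$$\operatorname{diag}(1-\phi^*,\ 1,\ \operatorname{Var}X_1).$$
Hence $J_L$ is invertible.

**Long blocks.** Fisher's identity gives $J_L\le H_L=O(L)$. By Theorem 2 and Fekete's lemma, $J_L/L$ converges to a positive definite matrix $J$.

Let $\zeta$ be a bounded Lipschitz function of $Z_{1:L'}$, and let $S$ be its sum over the $\lfloor L/L'\rfloor$ consecutive sub-blocks of $Z_{1:L}$. Let $S'$ be the same sum with each $Z_t$ replaced by $Z_t-(\phi^*)^{t-1}Z_1$. Then $S'$ is independent of $X_1$, and $|S-S'|\le C|Z_1|$.

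Insert $S'-\mathbb ES'$ in (13). Since $\|s_L\|=O(\sqrt L)$ and $\operatorname{Var}S=O(L)$, replacing $S'$ by $S$ changes the value by $O(\sqrt L)$. Letting $L\to\infty$ gives
$$L'\,h^{\mathsf T}Jh\ge2\,\mathbb E[\zeta\,h^{\mathsf T}s_{L'}]-v(\zeta),$$
where $v$ is the long-run variance over blocks of length $L'$.

By (2), the right side is continuous in $\zeta\in L^2$. The score $s_{L'}$ is a function of $Z_{1:L'}$, so we may take $\zeta=e^{\mathsf T}s_{L'}$ for any $e\in\mathbb R^d$. Hence
$$L'\,h^{\mathsf T}Jh\ge2e^{\mathsf T}H_{L'}h-e^{\mathsf T}G_{L'}e .$$
As $H_{L'}\ge J_{L'}>0$, this forces $G_{L'}$ to be invertible. Choosing $e=G_{L'}^{-1}H_{L'}h$ gives $J\ge\Sigma_{L'}^{-1}$, which is the claim. ∎
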